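# The Cost of Approaching Capacity with Verification-based Decoding on the $q$-ary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unbounded message lists, verification-based decoding of low-density parity-check (LDPC) codes achieves the capacity of the $q$-ary symmetric channel for large $q$. This paper determines the cost of coming within $\epsilon$ of the limiting capacity $1-p$, where the error probability $p$ is fixed.

For memoryless list-message-passing decoders, evaluated by large-$q$ density evolution, the optimal list size is $2^{\Theta(1/\epsilon)}$. The lower bound holds for all degree distributions, any number of iterations, and every pruning rule that does not inspect symbol values. The upper bound uses a new pruning rule.

Next, we allow arbitrary codes and all decoders that locate the errors by testing whether polynomials in the received word vanish. The least possible product of the number of tests per symbol and their maximum degree is $2^{(h(p)+o(1))/\epsilon}$, where $h$ is the binary entropy. LDPC codes attain this exponent with linear tests, in time linear in the block length, over fields whose size is also optimal in the exponent. The lower bounds do not limit the running time of decoders that operate on the digits of a symbol.

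**Index Terms:** LDPC codes, verification decoding, $q$-ary symmetric channel, list size, gap to capacity, decoding complexity.

## I. Introduction

Low-density parity-check (LDPC) codes [1] approach the capacity of the erasure channel cheaply: a gap $\epsilon$ costs $O(\log(1/\epsilon))$ operations per symbol [2]. An ensemble is specified by a degree distribution (d.d.) pair of polynomials $\lambda(x)=\sum_{d\ge2}\lambda_dx^{d-1}$ and $\rho(x)=\sum_{d\ge1}\rho_dx^{d-1}$. A check of degree one simply fixes a symbol to zero. The design rate is $R=1-\int\rho/\int\lambda$, where the integrals are over $[0,1]$.

The $q$-ary symmetric channel ($q$-SC) delivers a symbol of $\mathbb F_q$ intact with probability $1-p$. Otherwise, it substitutes a uniformly chosen different symbol. Its capacity is
$$1-p\log_q(q-1)-\frac{h(p)}{\log q},\tag{1}$$
which tends to the erasure capacity $1-p$ as $q\to\infty$. Throughout, $p\in(0,1)$ is fixed, $\log$ has base two, and the *gap* of a rate $R$ is $1-p-R$.

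For large $q$, two independently computed estimates of a symbol rarely agree unless both are correct. Luby and Mitzenmacher [3] built their verification decoders on this fact, and related ideas appear in earlier work of Metzner [4]. The existence of capacity-achieving ensembles was left open in [3]. Shokrollahi and Wang [5] and Zhang and Pfister [6] then showed that passing unbounded lists of candidates attains the erasure threshold of an ensemble, and hence achieves capacity.

Zhang and Pfister also studied list-message-passing (LMP) with a maximum list size $S$. Their optimized rate-$1/2$ thresholds are $.259$, $.288$ and $.303$ for $S=1,8,32$, compared with $.480$ for unbounded lists. They left open the dependence of the threshold on $S$, and noted the lack of explicit bounds on the list and alphabet sizes. Later work such as [7] computes thresholds for small lists. These results do not say whether the slow growth is due to the ensembles, to the truncation rule, or to verification itself.

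We show that it is due to verification itself, and we find its rate in two settings.

1. For memoryless list decoders with value-independent pruning, the best gap under large-$q$ density evolution (DE) is $\Theta(1/\log S)$. In particular, no bounded list size achieves capacity with LMP.
2. For arbitrary codes over large fields, and decoders that locate errors with $T$ zero tests of degree at most $D$, the best gap subject to $TD\le Wn$ is $(1+o(1))h(p)/\log W$. Here $n$ is the block length.

Comparing the second result with (1), a budget of $W$ tests per symbol costs as much rate, to first order, as shrinking the alphabet to size $W$.

Section II treats list decoders and Section III treats general decoders. Section IV compares the results with earlier work, and Section V concludes. The longer proofs are in the appendices.

## II. Description and Analysis of List Decoders

### A. Description of the Decoding Algorithms

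A message is either a verified value or an unverified list, which may be empty. The check-to-variable messages are initially empty. Each output is computed from the current inputs on the other edges, so the decoder is *memoryless*.

- At a variable node, the *sources* are the channel value and the inputs. If an input is verified, or two sources share a value, then that value is sent as verified. Otherwise, the union of the sources is pruned and sent.
- At a check node, if all inputs are verified, then the value satisfying the check is sent as verified. Otherwise, each choice of one value from every input gives one entry that satisfies the check. This list is pruned and sent.

Each entry of an unverified list has a *derivation*, which is a subtree of the computation tree. At a check node, the derivation continues into every unverified input. At a variable node, it either continues into one input or stops at the channel value. The variable nodes where it stops are its *leaves*. Every entry has at least one leaf.

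The *record* of a message consists of its computation tree, any local random choices made in that tree, and the set of verified messages in that tree. A *pruning rule of size $S$* keeps at most $S$ entries of every list. Its choice may be any function of the record and the iteration number. Thus the record determines which derivations are on the list.

The LMP decoder of [6] is one example. It empties an oversized check output and reduces an oversized variable output to the channel value. The message-based form of the second decoder of [3], called LM2-MB in [6], is an example with $S=1$.

We use the large-$q$ DE of [5], [6]. The computation tree is random with degrees given by $(\lambda,\rho)$, and each channel value is wrong independently with probability $p$. An entry is correct exactly when all its leaves are correct, and two entries agree only if both are correct. For each fixed number of iterations, this describes the actual decoder as $n,q\to\infty$, because an accidental linear relation among error values has probability at most $1/(q-1)$ [6, App. A].

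Let $y_i$ be the probability that a variable-to-check message is unverified in iteration $i$. Decoding *succeeds* if $y_i\to0$.

### B. The Optimal List Size

The first step is to show that the record cannot make an entry with many leaves likely.

**Lemma 2.1.** *Given the record of an unverified message, an entry with $r$ leaves is correct with probability at most $(1-p)^r$.*

*Proof.* Fix the record and the states (correct or wrong) of all channel values other than the $r$ leaves. Suppose that the record is produced when all $r$ leaves are correct. We claim that making some of them wrong produces the same record.

A message whose subtree contains none of these leaves is unchanged. Every other message lies on the derivation, so it was unverified. By induction toward the root, its inputs keep their status and their derivations, and its sources gain no correct entries. Hence it stays unverified and keeps its derivations.

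So all $2^r$ states of the leaves are consistent with the conditioning, and the conditional probability is $(1-p)^r$. If the supposition fails, this probability is zero. ∎

**Theorem 2.2.** *Suppose that decoding succeeds for a d.d. pair of design rate $R$ and a pruning rule of size $S$. Then, for every integer $K\ge1$,*
$$1-p-R\ \ge\ \frac{1-p}{2K}-\frac{(K+1)\,S\,(1-p)^K}{2p}.\tag{2}$$

*Proof.* See Appendix A. ∎

**Remark 2.3.** For fixed $S$, the right side of (2) is positive once $K$ is large. It involves neither the degrees nor the number of iterations. Therefore, no sequence of d.d. pairs achieves capacity under LM2-MB or under LMP with bounded lists.

The proof is an area theorem in the spirit of [8], with a potential function of the kind used in [9]. The potential is applied to the number of leaves of the correct entry.

A good pruning rule should keep the entries with small derivations. Define the *length* of an entry as the sum of $\log d$ over the variable nodes in its derivation, where $d$ is the node degree. Lengths can be passed along with the entries. *Length-$K$ pruning* deletes entries of length greater than $K$ at check nodes, and deletes nothing at variable nodes.

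Every list satisfies Kraft's inequality $\sum 2^{-\text{length}}\le1$, where a verified value counts as one entry of length zero. Indeed, a check node multiplies the sums of its inputs, and a variable node averages the sums of its $d$ sources. So check outputs have at most $2^K$ entries, and variable outputs have at most $d\,2^K$.

**Theorem 2.4.** *There is a constant $C$ such that the following holds for all integers $K\ge K_0(p)$. Decoding with length-$K$ pruning succeeds for a d.d. pair with gap at most $C/K$ and variable degrees between $3$ and $K^2+1$. All lists have size at most $(K^2+1)2^K$.*

*Proof.* See Appendix B. ∎

The pair is obtained by truncating a matched pair of power series, as in [2], [10]. Heavy-tailed check degrees let it avoid degree-two variable nodes. That irregular checks permit this is also observed in [11].

**Corollary 2.5.** *Let $\epsilon_L(S)$ be the infimum of the gaps at which some d.d. pair succeeds with some pruning rule of size $S$. As $S\to\infty$,*
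$$(1-o(1))\,\frac{(1-p)\log\frac1{1-p}}{2\log S}\ \le\ \epsilon_L(S)\ \le\ \frac{C+o(1)}{\log S}.$$

*Proof.* In (2), take $K=\lceil(\log S+3\log\log S)/\log\frac1{1-p}\rceil$. The second term is then $O((\log S)^{-2})$. In Theorem 2.4, take the largest $K$ with $(K^2+1)2^K\le S$. ∎

### C. Decoding with Memory

Theorem 2.2 needs the decoder to be memoryless. Consider the following *latched decoder*, which resembles stochastic decoding [12]. A message that has been verified once stays verified. Otherwise, the rules above apply, and an unverified variable output is one of its sources chosen uniformly at random. Every message then holds at most one value.

**Proposition 2.6.** *If $p$ is below the erasure threshold of $(\lambda,\rho)$, then the latched decoder succeeds under large-$q$ DE.*

*Proof.* The unpruned decoder succeeds under this hypothesis [5], [6, Sec. II-B]. Fix the infinite tree behind an edge, together with its channel states, and run both decoders on it.

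Suppose that an unpruned message holds the correct value in iteration $i$. That value is computed from correct channel values along a finite subtree. Whatever happened up to time $s$, there is a probability bounded away from zero that each variable node of this subtree is latched or chooses the required source at the required time. In that event, the latched decoder's message is correct at time $s+i$.

It follows by induction that every message verified by the unpruned decoder is eventually latched, almost surely. If it is verified because of verified inputs, apply the induction hypothesis. Otherwise, two of its sources hold the correct value. They depend on disjoint subtrees, so in each window of $i$ iterations they are simultaneously correct with conditional probability bounded away from zero. ∎

Thus iterations can replace list entries. To obtain a limit that holds for all implementations, we count comparisons instead.

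## III. Analysis of General Verification Decoders

### A. Description of the Model

Let $\mathcal C\subseteq\mathbb F_q^n$ be any code with $q^k$ words, linear or not. A uniform codeword $c$ is sent and $v=c+\xi$ is received.

A *$(T,D)$-decoder*, with $D\ge1$, is a binary decision tree of depth at most $T$. Each internal node asks whether $f(v)=0$ for some polynomial $f$ of degree at most $D$. The output $\hat c(v)$ is arbitrary, subject to one condition: the set of changed positions, $\operatorname{supp}(v-\hat c(v))$, depends only on the leaf reached. A randomized decoder is a distribution over such trees.

For example, consider an algorithm that accesses $v$ through field operations and at most $T$ equality tests. If its intermediate values are ratios of polynomials in $v$ of degree at most $D$, then it becomes a $(T+n,2D)$-decoder after the tests $\hat c_j=v_j$ are appended. The message-based and node-based decoders of [3], [5], [6] and the latched decoder all use linear tests. The model does not charge for arithmetic, memory or preprocessing, and it assumes neither sparsity nor locality.

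### B. A Converse for All Codes

**Theorem 3.1.** *Let $\xi$ be uniform among the vectors of weight $t$, and let $0\le u\le n$ be an integer. Let $M\ge TD$, and let $w\in(0,M]$ satisfy*
$$w\ge n-k+u-t\log_q(q-1).$$
*Then every $(T,D)$-decoder satisfies*
$$\Pr\big(d_H(\hat c,c)\le u\big)\ \le\ 2^u\binom nu\left(\frac{eM}{w}\right)^{w}\binom nt^{-1}.\tag{3}$$

*Proof.* See Appendix C. ∎

**Remark 3.2.** For a linear code with gap $\epsilon$, the received words with a given correctable error set lie in a subspace of codimension about $\epsilon n$. So a typical run has only about $\epsilon n$ informative positive tests. Their positions among the $T$ tests must identify one of $2^{h(p)n}$ error sets. Counting by codimension goes back to Yao and Rivest [13], and the use of degrees follows Heintz [14]. The weighted count in Appendix C also covers accidental zeros, so (3) holds for every $q$.

**Corollary 3.3.** *Let $W\ge1$ and $0<\epsilon<1$. Consider codes with $n,q\to\infty$ and rate at least $1-p-\epsilon$, and decoders with $TD\le Wn$. If the symbol error rate is at most $\delta\le1/4$, then*
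$$\gamma\log\frac{eW}{\gamma}\ \ge\ h(p)-h(2\delta)-2\delta\qquad\text{for all }\gamma\in(\epsilon+2\delta,1].\tag{4}$$
*If the symbol error rate tends to zero, then*
$$W\ \ge\ \frac{\epsilon}{e}\,2^{h(p)/\epsilon}.\tag{5}$$

*Proof.* Put $u=\lfloor2\delta n\rfloor$. By Markov's inequality, $d_H(\hat c,c)\le u$ with probability at least $1/2$. Hence this event has conditional probability at least $1/3$ for some error weight $t=pn+O(n^{2/3})$. For large $n$, Theorem 3.1 applies with $M=Wn$ and $w=\gamma n$. Taking logarithms gives (4). Letting $\delta\to0$ and $\gamma\to\epsilon$ gives (5). ∎

A decoder from Section II, latched or not, compares at most $(dS+1)^2$ pairs of values per variable node and iteration, where $d$ is the maximum variable degree. By (4), reaching symbol error rate $\epsilon^2$ in $\ell$ iterations requires
$$\ell\,(dS+1)^2\ge2^{(h(p)-o(1))/\epsilon}$$
on any sequence of Tanner graphs. This includes spatially coupled graphs and graphs with redundant checks.

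**Corollary 3.4.** *Fix $a>0$. If $q\ge n$, $TD\le n^{1+a}$, and the block error probability is at most $1/2$, then the gap is at least $(1-o(1))h(p)/(a\log n)$ as $n\to\infty$.*

*Proof.* Otherwise, for some $\beta<1$ and infinitely many $n$, the value $w=\beta h(p)n/(a\log n)$ is admissible with $u=0$, $M=n^{1+a}$ and every $t$ with $|t-pn|\le n^{2/3}$. The right side of (3) is then $2^{-(1-\beta-o(1))h(p)n}$, a contradiction. ∎

### C. A Matching Construction

The construction uses blocks of length $N\approx1/\epsilon$. A block with $j$ errors can be decoded by exhaustive search from $j+1$ Reed–Solomon (RS) syndromes, so it needs only one spare check. However, $j$ fluctuates by about $\sqrt N$, and the syndromes must be shared among blocks to avoid paying for this fluctuation. We share them with a generalized error-locating code [15]. The idea of imitating incremental redundancy without feedback appears in [16].

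**Theorem 3.5.** *For every integer $N\ge N_0(p)$, there is a number $W_N=2^{h(p)N+O(N^{2/3})}$ with the following property. For every prime power $q\ge2^{N^{2/3}}W_N$ and every multiple $n$ of $N^6$, there is a linear code of length $n$ over $\mathbb F_q$ such that:*

1. *its gap is at most $1/N+3/N^2$;*
2. *it has a parity-check matrix with row and column weights $O(N^6)$;*
3. *it has a $(W_Nn,1)$-decoder that uses $W_NN^{O(1)}n$ field operations and has block error probability at most $e^{-c_Nn}$, where $c_N>0$.*

*Proof.* See Appendix D. ∎

**Corollary 3.6.** *Let $\epsilon_T(W)$ be the infimum of those $\epsilon>0$ for which some sequence of codes with $n,q\to\infty$ and rate at least $1-p-\epsilon$ has decoders with $TD\le Wn$ and vanishing symbol error rate. As $W\to\infty$,*
$$\epsilon_T(W)=(1+o(1))\,\frac{h(p)}{\log W}.$$
*The same formula holds if one requires LDPC codes, linear tests and vanishing block error probability.*

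*Proof.* Use (5) for the lower bound. For the upper bound, use Theorem 3.5 with the largest $N$ such that $W_N\le W$. ∎

By (1), a gap $\epsilon$ over a large field requires $\log q\ge(h(p)-o(1))/\epsilon$ for any decoder. So these codes attain the optimal exponents of the alphabet size and of the test count at the same time.

## IV. Comparison with Previous Results

Known lower bounds for iterative decoding near capacity include parity-check density of order $\log(1/\epsilon)$ [17] and, for broad classes of erasure ensembles, a number of iterations of order $1/\epsilon$ [18]. Lu, He and Tang [19] bound the degree of decoders that are a single polynomial map, over a fixed field and without branching. To our knowledge, neither an exponential lower bound on the list size nor the exponent in Corollary 3.6 was previously known.

RS codes over prime fields can now be list decoded in polynomial time at any fixed gap [20], [21]. This is consistent with Corollary 3.4, which says that polynomially many tests of polynomial degree cannot reach a gap $o(1/\log n)$ for any code with $q\ge n$.

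Some restriction on the decoder is necessary. A checksum inside each symbol converts errors into erasures, and interleaved RS codes can be decoded near capacity by linear algebra over a subfield [22], [23]. Both methods use the digits of a symbol, which are polynomials of large degree over $\mathbb F_q$. Theorem 3.1 charges for that degree and does not bound their running time.

## V. Conclusions

For large $q$, errors and erasures have the same capacity but very different costs under verification decoding. Memoryless list decoders with value-independent pruning need lists of size $2^{\Theta(1/\epsilon)}$. For general zero-test decoders, the optimal product of tests per symbol and degree is $2^{(h(p)+o(1))/\epsilon}$.

Two questions remain open. We have not found the constant in Corollary 2.5. Also, for the particular truncation rule of [6] we prove only the lower bound, and that rule may need much longer lists than length-$K$ pruning.

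## Appendix A: Proof of Theorem 2.2

We may assume $R\ge0$, since (2) is trivial otherwise. Put $\eta=S(1-p)^K$ and $\theta=p/(K+1)$.

*1) Costs.* By induction, an unverified list has at most one correct entry. Give a message *cost* $0$ if it is verified, and cost $\infty$ if it lacks the correct value. Otherwise, its cost is the number of leaves of its correct entry.

Before pruning, a check node adds the costs of its inputs. A variable node with input costs $b_1,\dots,b_{d-1}$ produces the cost $V(b_0,\dots,b_{d-1})$, where $b_0=1$ if the channel value is correct and $b_0=\infty$ otherwise. Here $V=0$ if at least two arguments are finite, and $V$ is the minimum argument otherwise. The function $V$ is nondecreasing in each argument. Pruning either preserves a cost or raises it to $\infty$.

Consider a check output with $j\ge1$ unverified inputs. Each entry has at least $j$ leaves. By Lemma 2.1, given the record, its cost is finite and greater than $K$ with probability at most
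$$S(1-p)^{\max(K+1,j)}\le S(1-p)^{K+j/(K+1)}\le\eta(1-\theta)^j.$$
Averaging over the record shows that, in iteration $i$,
$$\Pr(K<\text{cost of a check output}<\infty)\le\eta\,\rho(1-\theta y_i).\tag{6}$$

*2) Monotone envelopes.* Replace every finite cost greater than $K$ by $K$. This operation commutes with $V$. Let $X_i$ and $Y_i$ be the resulting costs of variable and check outputs in iteration $i$, with $X_0=Y_0=\infty$. Their laws need not be monotone in $i$, so we define
$$A_i(k)=\max_{j\le i}\Pr(X_j\le k),\qquad B_i(k)=\max_{j\le i}\Pr(Y_j\le k).$$
These are distribution functions of laws on $\{0,\dots,K,\infty\}$, and they are nondecreasing in $i$.

Let $\mathsf C(A)$ be the distribution function of a sum of $d-1$ independent samples from $A$, where $d$ has probability $\rho_d$. Let $\mathsf V(B)$ be that of $V(b_0,\dots,b_{d-1})$, where $d$ has probability $\lambda_d$, $b_0$ is the channel cost, and the other arguments are independent samples from $B$. Both operators preserve the pointwise order. Together with (6), this gives
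$$A_{i+1}\le\mathsf V(B_i),\qquad B_i(k)\le\mathsf C(A_i)(k)+\mathbf 1_{\{k\ge K\}}\,\eta\,\rho\big(1-\theta+\theta A_i(0)\big).\tag{7}$$

*3) The potential.* For independent $a\sim A$ and $b\sim B$, put
$$\langle A,B\rangle=\mathbb E(2K-a-b)_+=\sum_{k=0}^{2K-1}A(k)B(2K-1-k).$$
The last expression is a bilinear form with nonnegative coefficients.

Suppose that exactly $m$ of $b_0,\dots,b_d\in\{0,\dots,K,\infty\}$ are finite, and that these have sum $s$. Put $\Gamma(b_0,\dots,b_d)=2K(m-1)-s$ if $m\ge2$, and $\Gamma=0$ otherwise. Then
$$\Gamma(b_0,\dots,b_d)-\Gamma(b_0,\dots,b_{d-1})=\big(2K-b_d-V(b_0,\dots,b_{d-1})\big)_+.\tag{8}$$
Indeed, both sides vanish if $b_d=\infty$ or if no other argument is finite. If exactly one other argument $b$ is finite, both equal $2K-b_d-b\ge0$. In the remaining case, both equal $2K-b_d$.

With independent samples $a_j\sim A$ and $b_j\sim B$ for $j\ge1$, define
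$$\Phi(A)=\sum_d\frac{\rho_d}{d}\,\mathbb E(2K-a_1-\dots-a_d)_+,\qquad \Psi(B)=\sum_d\frac{\lambda_d}{d}\,\mathbb E\,\Gamma(b_0,\dots,b_d).$$
If $A'\ge A$ and $B'\ge B$, then
$$\Phi(A')-\Phi(A)\ge\langle A'-A,\mathsf C(A)\rangle,\qquad \Psi(B')-\Psi(B)\ge\langle\mathsf V(B),B'-B\rangle.\tag{9}$$
To prove the first inequality, change the laws of $a_1,\dots,a_d$ from $A$ to $A'$ one at a time. Each change adds $\langle A'-A,F\rangle$, where $F$ is the distribution function of the sum of the other $d-1$ samples. This $F$ is at least the one obtained when all of them have law $A$. The $d$ changes cancel the factor $1/d$. The second inequality follows in the same way from (8), the symmetry of $\Gamma$ and the monotonicity of $V$.

*4) Summation.* Let $U(A,B)=\Phi(A)+\Psi(B)-\langle A,B\rangle$ and $m_i=\frac1K\sum_{k<K}A_i(k)$. The sequence $m_i\in[0,1]$ is nondecreasing, and $m_i\ge A_i(0)$. By (7) and (9),
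$$U(A_{i+1},B_i)-U(A_i,B_i)\ge\langle A_{i+1}-A_i,\mathsf C(A_i)-B_i\rangle\ge-K\eta\,\rho(1-\theta+\theta m_i)(m_{i+1}-m_i)$$
and
$$U(A_{i+1},B_{i+1})-U(A_{i+1},B_i)\ge\langle\mathsf V(B_i)-A_{i+1},B_{i+1}-B_i\rangle\ge0.$$
Since $U(A_0,B_0)=0$ and $\rho$ is nondecreasing, summation gives
$$U(A_i,B_i)\ge-K\eta\int_0^1\rho(1-\theta+\theta m)\,dm\ge-\frac{K\eta}{\theta}\int\rho.\tag{10}$$

If $y_i\to0$, then $A_i(0)\to1$ and $B_i(0)\ge\rho(1-y_i)\to1$. At the point mass at zero,
$$\Phi=2K\int\rho,\qquad \Psi=2K-(2Kp+1-p)\int\lambda,\qquad\langle A,B\rangle=2K.$$
Take the limit in (10) and divide by $2K\int\lambda$ to obtain
$$1-R-p-\frac{1-p}{2K}\ge-\frac{\eta(1-R)}{2\theta}.$$
Since $1-R\le1$, this proves (2). ∎

## Appendix B: Proof of Theorem 2.4

*1) The ensemble.* Let $L(t)=-\ln(1-t)$. Then $L(t)^2=\sum_{j\ge2}c_jt^j$ with $c_j=2H_{j-1}/j$, where $H_j$ is the $j$th harmonic number. Put $J=K^2$ and $\delta=504/(pK)$, and take $K$ so large that $\delta\log(J+1)\le1/2$. Define
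$$F(t)=\sum_{j=2}^Jc_j\log(j+1)\,t^j,\qquad G(t)=\sum_{j=2}^Jc_j\big(1-\delta\log(j+1)\big)t^j,$$
$$\alpha=\frac{G(1)}p,\qquad\lambda(t)=\frac{G(t)}{\alpha p},\qquad\rho(x)=\exp\big(-\sqrt{\alpha(1-x)}\big).$$
The series $\rho$ has nonnegative coefficients because $1-\sqrt{1-x}$ does, and $\rho(1)=1$.

We have $\int\rho\le2/\alpha$. Since $\int L^2=2$ and $\sum_jc_j\log(j+1)/(j+1)$ converges,
$$\int G\ge2-O(\delta)-O(J^{-1}\log J).$$
Hence $1-R\le2p/\int G=p+O(1/K)$.

*2) The recursion.* Let $X$ and $Y$ be the lengths of the correct entry in a variable output and a check output. Use $0$ for a verified message and $\infty$ if there is no correct entry. A check node outputs the sum of its inputs if this is at most $K$, and $\infty$ otherwise. A variable node of degree $d$ outputs:

- $\infty$, if the channel value is wrong and all inputs are infinite;
- $\log d$, if the channel value is correct and all inputs are infinite;
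- $Y+\log d$, if the channel value is wrong, exactly one input $Y$ is finite, and $Y>0$;
- $0$, in all other cases.

These maps are nondecreasing, and only finitely many lengths occur. Starting from $Y=\infty$, the laws therefore decrease stochastically to a fixed point.

Lowering check degrees can only decrease the lengths. So we may replace every check degree above a threshold by that threshold. If the threshold is large enough, this costs at most $1/K$ in rate and makes $\rho$ a polynomial. It thus suffices to prove success for the series $\rho$.

At the fixed point, put $t=\Pr(Y=\infty)$, $u=\Pr(0<Y<\infty)$ and $y=\Pr(X>0)$. Then
$$y=\lambda(t)+pu\lambda'(t).\tag{11}$$
Since $\lambda(0)=\lambda'(0)=0$, it is enough to show that $t=0$. We have $t<1$ because $\rho(0)>0$. Assume from now on that $0<t<1$, and evaluate $F$, $G$ and $L$ at $t$.

*3) A first-moment identity.* Put $g=\sqrt G$ and $a=\Pr(X<\infty)=1-p\lambda(t)$. Then $\rho(a)=e^{-g}$ and $\rho'(a)/\rho(a)=\alpha/(2g)$.

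Let $Z$ be the sum of the inputs of a check node, conditioned on all of them being finite. Put $\pi=\Pr(Z>K)$ and $\nu=\mathbb E[Y\mid Y<\infty]$. The fixed-point property gives
$$1-t=e^{-g}(1-\pi),\qquad\nu=\mathbb E[Z\mid Z\le K].\tag{12}$$
The variable rule gives
$$\alpha\,\mathbb E[X;X<\infty]=\tfrac{1-p}pF+uF'+(1-t)G'\nu.$$
Multiplying $\mathbb E[X;X<\infty]$ by $\rho'(a)/\rho(a)$, we obtain
$$\mathbb EZ=r\nu+\frac{\frac{1-p}pF+uF'}{2g},\qquad r=\frac{(1-t)G'}{2g}.\tag{13}$$

*4) Estimates.* First, we show $r\le1$. The ratio $tG'/G$ is the mean of $j$ under the weights $c_jt^j$ multiplied by a nonincreasing function of $j$. Removing that factor cannot decrease the mean. Thus $G'/G\le(L^2)'/L^2=2/((1-t)L)$, and so $r\le g/L\le1$.

Second, we show $t(1-t)F'\le2F$. Put $s_j=2H_{j-1}\log(j+1)$, so that $s_1=0$ and $F=\sum_{j=2}^Js_jt^j/j$. Then
$$t(1-t)F'\le\sum_{j=2}^J(s_j-s_{j-1})t^j,$$
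so it suffices that $s_j-s_{j-1}\le2s_j/j$. This is an equality for $j=2$. For $j\ge3$, each term on the right of
$$s_j-s_{j-1}=\frac{2\log(j+1)}{j-1}+2H_{j-2}\log\Big(1+\frac1j\Big)$$
is at most $s_j/j$.

Third, we show $u\le20\,t(1-t)/p$. For $t\ge1/2$, this follows from $u\le1-t$. In general, $u\le1-\rho(1-y)\le\sqrt{\alpha y}$. By (11), $u^2\le G/p+uG'$, and hence $u\le G'+\sqrt{G/p}$. For $t\le1/2$, we have $L\le2t$, $G\le L^2$ and $G'\le4L$. These give $u\le10t/p$, as required.

The last two estimates give $uF'\le40F/p$. With $z=F/g>0$, equation (13) yields
$$\mathbb EZ\le r\nu+21z/p.\tag{14}$$
Also, $F\le2G\log(J+1)$ and $G\le2H_J^2$. So $z=O(\log^2K)$ uniformly in $t$, and $\delta z\le1$ for large $K$.

*5) The contradiction.* We have $L^2\ge G+\delta F$ and $\delta F\le G$. Hence $L-g\ge\delta z/3$, and (12) gives
$$\pi=1-e^{-(L-g)}\ge\delta z/6.$$
On the other hand, (12), (14) and $r\le1$ give
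$$\pi(K-\nu)+\mathbb E(Z-K)_+=\mathbb EZ-\nu\le21z/p.\tag{15}$$
It follows that $K-\nu\le126/(p\delta)=K/4$. Since $\mathbb EZ\ge\nu\ge3K/4$, inequality (14) now shows that $r=1-o(1)$ as $K\to\infty$.

Call a check input *special* if its variable node has a wrong channel value and exactly one finite input. This event has probability $b=p(1-t)\lambda'(t)$, and a special input has mean length at least $\nu$. Let $I$ be the number of special inputs, conditioned on all inputs being finite. Then
$$\mathbb EI=\frac{b\rho'(a)}{\rho(a)}=r,\qquad\Pr(I=0)=\frac{\rho(a-b)}{\rho(a)}\ge e^{-r},$$
where the inequality uses the convexity of $\ln\rho$. By Jensen's inequality and $\nu\ge3K/4$,
$$\mathbb E(Z-K)_+\ge\mathbb E(I\nu-K)_+\ge\frac K2\,\mathbb E(I-1)_+\ge\frac K2\,(r-1+e^{-r})=(1-o(1))\frac K{2e}.$$
But (15) bounds this quantity by $O(\log^2K)/p$. For $K\ge K_0(p)$ this is impossible, so $t=0$. ∎

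## Appendix C: Proof of Theorem 3.1

We use the affine Bézout inequality [14] over the algebraic closure of $\mathbb F_q$. It states that if a polynomial $f$ does not vanish identically on an irreducible variety $\mathcal X$, then the components of $\mathcal X\cap\{f=0\}$ have total degree at most $\deg f\cdot\deg\mathcal X$. Each of these components has dimension $\dim\mathcal X-1$. It follows that
$$|\mathcal X\cap\mathbb F_q^n|\le\deg\mathcal X\cdot q^{\dim\mathcal X}.\tag{16}$$
To see this, choose a coordinate that is nonconstant on $\mathcal X$, set it to each of its $q$ possible values, and induct on the dimension.

By averaging, we may assume that the decoder is deterministic. Put $A=q^k(q-1)^t$ and $z=w/M\le1$. There are $A\binom nt$ equally likely pairs $(c,\xi)$, and the hypothesis on $w$ says that $q^{n+u}\le Aq^w$.

Call a pair *good* if $d_H(\hat c,c)\le u$. For each good pair, choose a set $\Delta$ of $u$ positions outside which $\hat c=c$. Given $v$ and $\Delta$, there are at most $q^u$ good pairs. If $z<1/q$, the number of good pairs is therefore at most
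$$\binom nuq^{n+u}\le\binom nuAz^{-w},$$
which proves (3). So assume $1/q\le z\le1$.

We attach to each node of the tree a family of irreducible varieties that covers the words reaching that node. The root receives the whole affine space. At a node with test $f$, a variety $\mathcal X$ on which $f$ vanishes is passed to the zero branch. Any other $\mathcal X$ is passed to the nonzero branch, and the components of $\mathcal X\cap\{f=0\}$ are passed to the zero branch.

Give a variety of codimension $j$ the weight $z^j\deg\mathcal X$. By Bézout's inequality, a test multiplies the total weight at its node by at most $1+Dz$. The total weight at the leaves is therefore at most
$$(1+Dz)^T\le e^{Mz}=e^w.\tag{17}$$

Fix a leaf and one of its varieties $\mathcal X$, of codimension $j$. Also fix $\Delta$ and $\Delta\cap\operatorname{supp}\xi$, for which there are $2^u\binom nu$ choices. We bound in two ways the number of good pairs with these data whose received word reaches the leaf and lies in $\mathcal X$.

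- Outside $\Delta$, the support of $\xi$ agrees with the set of changed positions, which the leaf determines. So the whole support is fixed, and there are at most $A$ pairs.
- By (16), there are at most $\deg\mathcal X\cdot q^{n-j+u}\le A\deg\mathcal X\cdot q^{w-j}$ pairs.

Since $1/q\le z\le1$, we have $\min(1,q^{w-j})\le z^{j-w}$. Thus the count is at most $Az^{-w}$ times the weight of $\mathcal X$. By (17), there are at most $2^u\binom nuA(e/z)^w$ good pairs in total. Dividing by $A\binom nt$ proves (3). ∎

## Appendix D: Proof of Theorem 3.5

*1) The inner code.* Let $\tau$ be binomial with parameters $N$ and $p$. Put
$$t_-=\lfloor pN-N^{2/3}\rfloor,\qquad t_+=\lceil pN+N^{2/3}\rceil,\qquad W_N=\sum_{j=t_-}^{t_+}\binom Nj.$$
Then $W_N=2^{h(p)N+O(N^{2/3})}$. Take $N$ so large that $0<t_-<t_+<N$ and $q\ge N^5$.

Divide the $n$ positions into *blocks* of length $N$, and the blocks into *frames* of $B=N^5$ blocks. Choose distinct $a_1,\dots,a_N\in\mathbb F_q$. For a block $x$, put $\sigma_j(x)=\sum_ia_i^jx_i$.

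For each frame and each $0\le j\le t_+$, require the values of $\sigma_j$ on its $B$ blocks to form a word of an RS code with redundancy
$$r_j=\min\big\{B,\ \lceil B(\Pr(\tau\ge j)+N^{-2})\rceil\big\}.$$
This code corrects any $r_j$ erasures. Since $\sum_{j\ge0}\Pr(\tau\ge j)=pN+1$, the number of checks per symbol is at most $p+N^{-1}+N^{-2}+N^{-5}$.

*2) The inner decoder.* In each frame, process $j=0,\dots,t_+$ in order. For a block that is already decoded, $\sigma_j$ of the transmitted block is known. Recover it for the other blocks by erasure decoding. This reveals $\sigma_j(\xi)$ for the error vector $\xi$ of each undecoded block.

If $j\ge t_-$, test the following equation for each undecoded block and each set $E$ of $j$ positions:
$$\sum_i\xi_i\prod_{l\in E}(a_i-a_l)=0.\tag{18}$$
The left side is a known linear combination of $\sigma_0(\xi),\dots,\sigma_j(\xi)$. If some $E$ passes, solve the Vandermonde system given by $\sigma_0(\xi),\dots,\sigma_{j-1}(\xi)$ for errors on $E$, and declare the block decoded. If a step is impossible or a block remains undecoded, leave the frame as received.

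A set containing $\operatorname{supp}\xi$ always passes (18). Any other set passes with probability at most $1/(q-1)$. Consider three bad events for a frame, the first two of which are bounded by Hoeffding's inequality.

- Some block has error weight outside $[t_-,t_+]$. This has probability at most $2Be^{-2N^{1/3}}$.
- For some $j$, more than $r_j$ blocks have error weight at least $j$. This has probability at most $Ne^{-2N}$.
- In some block, a set of size between $t_-$ and $t_+$ satisfies (18) without containing the support. This has probability at most $BW_N/(q-1)$.

Suppose that none occurs. By induction, the blocks undecoded before stage $j$ are exactly those of weight at least $j$. Indeed, there are at most $r_j$ of them, so erasure decoding succeeds. A block of weight $j$ then passes only its own support, and a heavier block passes no set. Hence each frame fails with probability $o(N^{-4})$, independently of the others.

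*3) Removing the remaining errors.* We add $n/N^2$ checks from an expander, following Sipser and Spielman [24]. Match sockets at random, with variable degree $8$ and check degree $8N^2$, and put $\beta=2^{-20}N^{-4}$.

Expose the $8s$ edges of a set of $s\le\beta n$ variables. Each edge hits a previously hit check with conditional probability at most $16sN^2/n$. So the probability that some such set has at most $6s$ neighbors is at most
$$\sum_{1\le s\le\beta n}\Big(\frac{en}s\Big)^s2^{8s}\Big(\frac{16sN^2}n\Big)^{2s}\le\sum_{s\ge1}\Big(\frac e{16}\Big)^s<1.$$
Fix a graph with no such set, merge parallel edges, and require the neighbors of each check to sum to zero. The complete code has the stated gap and the stated row and column weights.

After inner decoding, repeat the following step while it is possible. If five expander checks of some variable have the same nonzero syndrome, subtract that value from the variable. Each step reduces the number of unsatisfied expander checks by at least two.

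Suppose that this stage starts with $s_0\le\beta n/5$ errors. It makes at most $4s_0$ steps, so the number $s$ of errors never exceeds $\beta n$. If $s>0$, the error set has more than $6s$ neighbors and at most $8s$ edges. More than $4s$ checks therefore contain exactly one error. Some erroneous variable has five such checks, and a step is possible. Thus the stage ends with no errors.

Consequently, decoding fails only if more than a fraction $\beta/5$ of the frames fail. For large $N$, each frame fails with probability at most $\beta/10$. Hoeffding's inequality bounds the block error probability by $\exp(-\beta^2n/(50N^6))$.

*4) Complexity.* Along each branch of the computation, every tested value and every output symbol is a linear function of the received word. The inner decoder makes at most $W_Nn/N$ tests. On any input, the expander stage makes at most $n/(2N^2)$ steps. After each step, at most $64N^2$ variables need to be re-examined, so this stage makes $O(n)$ tests with an absolute constant. Another $n$ tests determine the changed positions. For large $N$, the total is at most $W_Nn$, and the number of field operations is $W_NN^{O(1)}n$. ∎
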